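# Closed-form portfolio optimization under multivariate GARCH: the affine models with free covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies the affine GARCH models for $n\ge2$ assets whose conditional covariance is free, meaning that it can be raised by any positive semidefinite matrix. We assume that the recursion is nonlinear in returns and does not oscillate, but impose no distributional form. All such models belong to one explicit family. It allows stochastic correlations, skewness and excess kurtosis, and its only nonlinear news variable is a generalized Mahalanobis distance. If the state is the covariance matrix and ranges over all positive definite matrices, only a Gaussian matrix version of the Heston–Nandi model remains, without any regularity assumption. For that model we solve the CRRA portfolio problem in closed form, for risk aversion above one and under the usual approximation of log wealth. The optimal strategy is deterministic. For the non-Gaussian members this property fails for almost all small risk premia.

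## 1. Introduction

Since Merton (1969), explicit solutions of dynamic portfolio problems have come mainly from continuous time. Kraft (2005) treated Heston's stochastic volatility model. With several assets, Wishart processes let the whole covariance matrix move while keeping an exponential-affine moment generating function (m.g.f.). This yields option prices (Da Fonseca et al., 2007) and optimal portfolios under correlation risk (Buraschi et al., 2010). The underlying affine processes were classified by Duffie et al. (2003) and Cuchiero et al. (2011).

GARCH models have the advantage that covariances are computed from observed returns. For one asset, the standard affine examples are those of Heston and Nandi (2000) and Christoffersen et al. (2006). Escobar-Anel, Gollart and Zagst (2021), henceforth EGZ, found a closed-form optimal portfolio for the first. Escobar-Anel, Spies and Zagst (2021) extended the method to general univariate affine GARCH models.

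For several assets the literature has two streams. The BEKK model (Engle and Kroner, 1995) and the DCC model (Engle, 2002) move the full matrix but are not affine. The affine models of Escobar-Anel, Rastegari and Stentoft (2020), used for portfolio choice by Escobar-Anel, Yang and Zagst (2025), combine univariate factors with fixed loadings. Jha et al. (2025) use a factor structure with heavy-tailed shocks. With $n$ factors, the covariance moves in only $n$ of its $n(n+1)/2$ dimensions. Wishart autoregressions (Gourieroux et al., 2009) avoid this restriction, but need shocks other than returns.

The aim of this paper is to decide whether a full-matrix affine GARCH model exists, and to find all of them. We know of no earlier construction or classification of this kind. The recent characterization of Augustyniak et al. (2026) concerns polynomial moments within a parametric one-asset class. Our contributions are the following.

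1. We construct a family of affine GARCH models with a freely moving covariance matrix and an elementary one-period m.g.f.
2. We prove that for $n\ge2$ there are no others with free covariance and a nonlinear, non-oscillating recursion. Any finite number of additional state variables is allowed.
3. When the state is the covariance matrix and every positive definite matrix is allowed, we show that the model must be the Gaussian member. Here the recursion need only be measurable.
4. For the Gaussian member we obtain the optimal strategy, the value function and the continuous-time limit of the strategy. We use the wealth approximation of EGZ and relative risk aversion above one.
5. In the same setting, we show that non-Gaussian members have no state-independent optimal portfolio for almost all small risk premia.

Some ingredients have precedents. For $n=1$ our return laws are transforms of those of Birnbaum and Saunders (1969) and Jørgensen et al. (1991). In the symmetric case the return equation is that of Smetanina's (2017) real-time GARCH, whose recursion is different. Laws on determinantal domains with transforms exponential-affine in a matrix appear in Sabot et al. (2017) and Letac and Wesołowski (2017). Reading a vanishing correction term as a differential equation goes back to Daniels (1980); see also Barndorff-Nielsen and Blæsild (1983). Step 5 of our main proof resembles the characterization of Veronese manifolds by Little and Pohl (1971).

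Section 2 describes the setting. Section 3 states the results, Section 4 gives examples and Section 5 concludes. Proofs are in the appendices.

## 2. Mathematical setting and outline of the approach

Write $\mathbb S_n$ for the symmetric $n\times n$ matrices, $\preceq$ for the semidefinite order and $\langle A,B\rangle=\operatorname{tr}AB$.

A *GARCH model* has a state $x_t$ in an open convex set $\mathcal X\subset\mathbb R^m$. Given the past, the vector of log returns $Y_{t+1}\in\mathbb R^n$ has a law depending only on $x_t$, and
$$x_{t+1}=f(x_t,Y_{t+1})\in\mathcal X\quad\text{a.s.}$$
for a Borel map $f:\mathcal X\times\mathbb R^n\to\mathbb R^m$. Let $H(x)$ be the covariance matrix of $Y$ in state $x$, and put $H_t=H(x_t)$. We use three assumptions.

**(A1) Affine.** For $(u,w)$ in a fixed ball around the origin, the cumulant generating function (c.g.f.)
$$K_x(u,w)=\log\mathbb E_x\big[e^{u\cdot Y+w\cdot f(x,Y)}\big]$$
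is finite and affine in $x$.

**(A2) Free covariance.** There is a linear map $\iota:\mathbb S_n\to\mathbb R^m$ such that $x+\iota S\in\mathcal X$ and $H(x+\iota S)=H(x)+S$ for all $x\in\mathcal X$ and $S\succeq0$.

**(A3) No oscillation.** There is an integer $N$ with the following property. For each coordinate $F$ of $f$ and each $x$, the function $F(x,\cdot)$ is continuous on a dense open set. Moreover, for every affine function $l$ and affine subspace $P\subseteq\mathbb R^n$, the sets $P\cap\{F(x,\cdot)\le l\}$ and $P\cap\{F(x,\cdot)>l\}$ have at most $N$ connected components.

Assumption (A2) holds, for example, when the state is $H$ itself and $\mathcal X=\{H\succ H_0\}$. Assumption (A3) holds for every finite formula built from arithmetic, powers, matrix roots, $\exp$, $\log$ and case distinctions. Such maps are definable in an o-minimal structure (Wilkie, 1996). A definable function is continuous on a dense open set, and the sets in a definable family have a bounded number of components (van den Dries, 1998, Ch. 3).

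We call a model *linear* if, in every state, $f(x,Y)$ is a.s. an affine function of $Y$. Such a recursion has no ARCH term, and we exclude it from the classification.

Let $\pi_t\in\mathbb R^n$ be the adapted portfolio weights and $r$ the risk-free rate. As in EGZ and Campbell et al. (2003), log wealth is defined by the second-order approximation of the self-financing condition:
$$W_{t+1}=W_t+r+\pi_t\cdot(Y_{t+1}-r\mathbf 1)+\tfrac12\pi_t\cdot\operatorname{diag}H_t-\tfrac12\pi_t^\top H_t\pi_t .$$
All portfolio results refer to this process. For those results only, we also specify the risk premium by
$$\mathbb E_t[Y_{t+1}]=r\mathbf 1+H_t\lambda-\tfrac12\operatorname{diag}H_t,\qquad\lambda\in\mathbb R^n.\tag{1}$$
With $\varepsilon_{t+1}=Y_{t+1}-\mathbb E_t[Y_{t+1}]$ this gives
$$W_{t+1}=W_t+r+\pi_t^\top H_t\lambda-\tfrac12\pi_t^\top H_t\pi_t+\pi_t\cdot\varepsilon_{t+1}.\tag{2}$$
The investor maximizes $\mathbb E[e^{\gamma W_T}/\gamma]$ with $\gamma<0$.

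The classification rests on the fact that the law of $(Y,f(x,Y))$ lies on a graph. We first let the covariance tend to infinity. The limit laws still lie on graphs, and this forces certain linear combinations of returns and news to have exact gamma laws. Those laws give a differential identity that is rational in the covariance matrix. Its poles, reached by algebraic continuation outside the state space, determine the model.

## 3. Classification and portfolio optimization solution

### 3.1 Main results

Let $\Sigma\succ0$, $C\succeq0$ and $c,d\in\mathbb R^n$, and let $\phi$ be the standard normal density on $\mathbb R^n$. Give $z$ the possibly signed density
$$\phi(z)\big(1+d^\top(\Sigma+|z|^2C)^{-1/2}z\big),$$
and set
$$q=|z|^2,\qquad\eta=(\Sigma+qC)^{1/2}z.$$
Denote the law of $(\eta,q)$ by $\mathcal Q(\Sigma,C,d)$.

**Lemma 1.**

*(i) $\mathcal Q(\Sigma,C,d)$ is a probability law if and only if $dd^\top\preceq C$.*

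*(ii) Let $s=1-2w>2\sqrt{u^\top Cu}$ and $\sigma=\frac12\big(s+\sqrt{s^2-4u^\top Cu}\big)$. For every $d$,*
$$\mathbb E\big[e^{u\cdot\eta+wq}\big]=\Big(1+\frac{d\cdot u}{\sigma}\Big)\frac{\sigma^{1-n/2}}{\sqrt{s^2-4u^\top Cu}}\exp\Big\{\frac{u^\top\Sigma u}{2\sigma}\Big\}.\tag{3}$$

*(iii) Let $dd^\top\preceq C$. Then $q$ is a.s. a function of $y=\eta+cq$ if and only if $cc^\top\preceq C$. In that case*
$$q=\min\Big\{t:\begin{pmatrix}\Sigma&y\\y^\top&0\end{pmatrix}+t\,\Gamma\succeq0\Big\},\qquad\Gamma=\begin{pmatrix}C&-c\\-c^\top&1\end{pmatrix}.\tag{4}$$

*Proof.* See Appendix A.1. □

Symmetry of the sphere gives $q\sim\chi^2_n$, $\mathbb E[\eta\mid q]=\frac qnd$ and $\mathbb E[\eta\eta^\top\mid q]=\frac qn(\Sigma+qC)$. Hence $\eta+cq$ has mean $d+nc$ and covariance $\Sigma+H_*$, where
$$H_*=(n+2)C-\big(1+\tfrac2n\big)dd^\top+2n\big(c+\tfrac dn\big)\big(c+\tfrac dn\big)^\top.\tag{5}$$

We can now state the main result.

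**Theorem 2.** *Let $n\ge2$, and consider a GARCH model that satisfies (A1)–(A3) and is not linear. Then there are constants $C,c,d$ with $cc^\top\preceq C$ and $dd^\top\preceq C$, and affine maps $\mu(x)\in\mathbb R^n$ and $\Sigma(x)\succ0$, such that:*

- *the returns are*
$$Y_{t+1}=\mu(x_t)+\eta_{t+1}+c\,q_{t+1},$$
*where $(\eta_{t+1},q_{t+1})$ has conditional law $\mathcal Q(\Sigma(x_t),C,d)$;*
- *the next state $x_{t+1}$ is a.s. an affine function of $(x_t,\eta_{t+1},q_{t+1})$.*

*Conversely, every such specification that keeps the state in $\mathcal X$ is a GARCH model satisfying (A1) and (A3), with $H(x)=\Sigma(x)+H_*$.*

*Proof.* See Appendix A.3. □

Thus, however many state variables there are, news enters only through the returns and the single number (4). For $C=0$ this number is the squared Mahalanobis distance $y^\top\Sigma^{-1}y$.

Every admissible triple $(C,c,d)$ occurs. Call a linear map $\mathcal L:\mathbb S_{n+1}\to\mathbb S_n$ *positive* if it preserves positive semidefiniteness. For such a map and $\Omega\succ0$, take $x=\Sigma$ and
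$$\Sigma_{t+1}=\Omega+\mathcal L(G_{t+1}),\qquad G_{t+1}=\begin{pmatrix}\Sigma_t+q_{t+1}C&\eta_{t+1}\\\eta_{t+1}^\top&q_{t+1}\end{pmatrix}.\tag{6}$$
Since $G_{t+1}\succeq0$, this is a GARCH(1,1) model on $\{\Sigma\succ0\}$ satisfying (A1)–(A3). Its *Gaussian member* has $C=0$, and hence $c=d=0$:
$$\varepsilon_{t+1}\sim N(0,H_t),\qquad H_{t+1}=\Omega+\mathcal L\begin{pmatrix}H_t&\varepsilon_{t+1}\\\varepsilon_{t+1}^\top&\varepsilon_{t+1}^\top H_t^{-1}\varepsilon_{t+1}\end{pmatrix}.\tag{7}$$

The next result needs neither (A3) nor nonlinearity.

**Corollary 3.** *Let $n\ge2$. Suppose the state of a GARCH model is its conditional covariance matrix, $\mathcal X=\{H\succ0\}$, and (A1) holds. Then the model has the form (7), with $\Omega\succeq0$ and $\mathcal L$ positive.*

*Proof.* See Appendix A.4. □

We turn to the investor. Let $\mathcal L^*$ be the adjoint of $\mathcal L$.

**Theorem 4.** *Let $n\ge1$ and $\gamma<0$. Consider model (7) with $\Omega\succ0$, $\mathcal L$ positive and log wealth (2). Put $D_T=0$ and $E_T=0$. For $t<T$ write*
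$$\mathcal L^*(E_{t+1})=\begin{pmatrix}P_t&g_t\\g_t^\top&w_t\end{pmatrix},\qquad s_t=1-2w_t .$$
*Then:*

- *the optimal weights are deterministic,*
$$\pi_t^*=\frac{s_t\lambda+2g_t}{s_t-\gamma};\tag{8}$$
- *the value function is $\Phi_t(W,H)=\frac1\gamma\exp\{D_t+\gamma W+\langle E_t,H\rangle\}$, where*
$$\begin{aligned}E_t&=P_t+\frac{2}{s_t}g_tg_t^\top+\frac{\gamma(s_t-\gamma)}{2s_t}\pi_t^*\pi_t^{*\top},\\ D_t&=D_{t+1}+\gamma r+\langle E_{t+1},\Omega\rangle-\frac n2\log s_t;\end{aligned}\tag{9}$$
- *$E_t\preceq0$ and $s_t\ge1$, so the solution exists for every horizon.*

*Proof.* See Appendix A.5. □

In the last period (8) is Merton's portfolio $\lambda/(1-\gamma)$. At earlier dates, $g_t$ adds a hedge against changes in variances and correlations. Independence of the state, which EGZ found for one asset, is special to the Gaussian member in the following sense.

**Proposition 5.** *Take a model as in the first part of Theorem 2 with $C\ne0$, and choose $\mu$ so that (1) holds. Let $\gamma<0$ and $T=1$. For Lebesgue-almost every $\lambda$ near the origin, no portfolio is optimal in all states.*

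*Proof.* See Appendix B. □

### 3.2 Continuous-time limit of the optimal strategy

For period length $\Delta$, take $\mathcal L(G)=JGJ^\top$ in (7), where $J=[\,I+\Delta M,\ \Delta a\,]$ with $M\in\mathbb R^{n\times n}$ and $a\in\mathbb R^n$. Replace $\Omega$ by $\Delta^2\Omega$. The conditional mean and covariance of the increments of $V=H/\Delta$, per unit of time, then tend to those of the Wishart diffusion
$$dV=(\Omega+n\,aa^\top+MV+VM^\top)\,dt+V^{1/2}dZ\,a^\top+a\,dZ^\top V^{1/2},$$
in which $V^{1/2}dZ$ is the return shock. The strategy converges to the one given by the Riccati equation of this model.

**Proposition 6.** *Let $\gamma<0$. The equation*
$$\dot{\mathcal E}=M^\top\mathcal E+\mathcal EM+2\mathcal Eaa^\top\mathcal E+\frac{\gamma}{2(1-\gamma)}(\lambda+2\mathcal Ea)(\lambda+2\mathcal Ea)^\top,\qquad\mathcal E(0)=0,\tag{10}$$
*has a solution on $[0,\infty)$. With remaining time $\tau\in\Delta\mathbb N$, the optimal weights equal*
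$$\frac{\lambda+2\mathcal E(\tau)a}{1-\gamma}+O(\Delta),$$
*uniformly for bounded $\tau$.*

*Proof.* See Appendix B. □

### 3.3 Losses from suboptimal strategies

Deterministic strategies can be evaluated in closed form throughout the family (6). Let $\mathcal A(u,w)$ be the logarithm of the factor preceding the exponential in (3).

**Proposition 7.** *Consider (6) with (1), a deterministic strategy $\pi$ and any real $\gamma$. Put $D_T^\pi=0$ and $E_T^\pi=0$. Let $P_t,g_t,w_t$ be the blocks of $\mathcal L^*(E^\pi_{t+1})$, and set*
$$u=\gamma\pi_t+2g_t,\qquad w=w_t+\langle P_t,C\rangle+\gamma c\cdot\pi_t,\qquad R=\tfrac\gamma2(\pi_t\lambda^\top+\lambda\pi_t^\top-\pi_t\pi_t^\top).$$
*If $1-2w>2\sqrt{u^\top Cu}$ at each step, then*
$$\mathbb E_t[e^{\gamma W_T}]=\exp\{D^\pi_t+\gamma W_t+\langle E_t^\pi,\Sigma_t\rangle\},$$
*where, with $\sigma$ as in Lemma 1,*
$$\begin{aligned}E^\pi_t&=P_t+R+\frac{uu^\top}{2\sigma},\\ D_t^\pi&=D^\pi_{t+1}+\gamma r+\langle E^\pi_{t+1},\Omega\rangle+\langle R,H_*\rangle-\gamma\pi_t\cdot(d+nc)+\mathcal A(u,w).\end{aligned}$$

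*Proof.* Use backward induction. Substitute (2) and (6) into the formula for $t+1$, with $\varepsilon=\eta+cq-d-nc$. The random part of the exponent is $u\cdot\eta+wq$, and (3) applies. □

In the setting of Theorem 4, equating expected utilities as in EGZ gives the wealth-equivalent loss of $\pi$:
$$1-\exp\big\{\big(D_t^\pi-D_t+\langle E^\pi_t-E_t,H_t\rangle\big)/\gamma\big\}.$$

## 4. Examples

### 4.1 Relation to known models

For $n=1$, the choice $\mathcal L(G)=\beta G_{11}+\alpha(\theta,-1)G(\theta,-1)^\top$ turns (7) into the Heston–Nandi model. Formula (8) is then the strategy of EGZ, whose $\lambda+\frac12$ is our $\lambda$. Their side condition is $s_t>0$, which Theorem 4 shows to be automatic.

For $n=1$, $C=c^2>0$ and $d=-c$, formula (3) shows that $\eta+cq$ has c.g.f.
$$\frac{\Sigma}{4c^2}\big(1-2cu-\sqrt{1-4cu}\big).$$
This is the inverse Gaussian innovation of Christoffersen et al. (2006).

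Assumption (A2) cannot be dropped from Theorem 2. A model made of $n$ independent Heston–Nandi assets satisfies (A1) and (A3), but has $n$ separate nonlinear news variables.

### 4.2 Correlations and tails

Although there are only $n$ shocks per period, the covariance can fill all $n(n+1)/2$ dimensions.

**Proposition 8.** *In (6) let $\mathcal L(G)=[M,a]\,G\,[M,a]^\top$, where $M$ is invertible and $a,Ma,\dots,M^{n-1}a$ are linearly independent. From any initial state, $\Sigma_n$ has a Lebesgue density on $\mathbb S_n$.*

*Proof.* See Appendix B. □

The vectors $c$ and $d$ produce skewness, and $C$ produces excess kurtosis. For example, if $c=d=0$, the fourth conditional cumulant of $\pi\cdot Y$ is
$$12(\pi^\top\Sigma\pi)(\pi^\top C\pi)+6(3n+10)(\pi^\top C\pi)^2 .$$

## 5. Conclusion

An affine GARCH model can have a freely moving covariance matrix. With two or more assets and a nonlinear, non-oscillating recursion, this requirement fixes the shape of the return law up to $(C,c,d)$ and leaves a single nonlinear news variable. The Gaussian member gives a closed-form portfolio under correlation risk for the approximated wealth process.

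We have not classified linear recursions or state spaces that violate (A2). We also do not know whether (A3) can be removed outside the setting of Corollary 3. The empirical performance of the family remains to be studied.

## References

- Augustyniak, M., Badescu, A., Zhang, Z. (2026). Polynomial-preserving processes and volatility modelling in discrete time. arXiv:2611.10928.
- Barndorff-Nielsen, O., Blæsild, P. (1983). Reproductive exponential families. *Ann. Statist.* 11.
- Birnbaum, Z., Saunders, S. (1969). A new family of life distributions. *J. Appl. Probab.* 6.
- Buraschi, A., Porchia, P., Trojani, F. (2010). Correlation risk and optimal portfolio choice. *J. Finance* 65.
- Campbell, J., Chan, Y., Viceira, L. (2003). A multivariate model of strategic asset allocation. *J. Financial Economics* 67.
- Christoffersen, P., Heston, S., Jacobs, K. (2006). Option valuation with conditional skewness. *J. Econometrics* 131.
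- Cuchiero, C., Filipović, D., Mayerhofer, E., Teichmann, J. (2011). Affine processes on positive semidefinite matrices. *Ann. Appl. Probab.* 21.
- Da Fonseca, J., Grasselli, M., Tebaldi, C. (2007). Option pricing when correlations are stochastic: an analytical framework. *Rev. Derivatives Research* 10.
- Daniels, H. (1980). Exact saddlepoint approximations. *Biometrika* 67.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
- Duffie, D., Filipović, D., Schachermayer, W. (2003). Affine processes and applications in finance. *Ann. Appl. Probab.* 13.
- Engle, R. (2002). Dynamic conditional correlation. *J. Bus. Econom. Statist.* 20.
- Engle, R., Kroner, K. (1995). Multivariate simultaneous generalized ARCH. *Econometric Theory* 11.
- Escobar-Anel, M., Gollart, M., Zagst, R. (2021). Closed-form portfolio optimization under GARCH models. arXiv:2109.00433.
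- Escobar-Anel, M., Rastegari, J., Stentoft, L. (2020). Affine multivariate GARCH models. *J. Banking & Finance* 118.
- Escobar-Anel, M., Spies, B., Zagst, R. (2021). Expected utility theory on general affine GARCH models. *Appl. Math. Finance* 28.
- Escobar-Anel, M., Yang, Y.-J., Zagst, R. (2025). Multivariate affine GARCH in portfolio optimization. Analytical solutions and applications. *North American J. Economics and Finance*, 102376.
- Gourieroux, C., Jasiak, J., Sufana, R. (2009). The Wishart autoregressive process of multivariate stochastic volatility. *J. Econometrics* 150.
- Graham, R., Knuth, D., Patashnik, O. (1994). *Concrete Mathematics*, 2nd ed. Addison-Wesley.
- Heston, S., Nandi, S. (2000). A closed-form GARCH option valuation model. *Rev. Financial Studies* 13.
- Jha, A., Shirvani, A., Jaffri, A., Rachev, S., Fabozzi, F. (2025). Multivariate affine GARCH with heavy tails. arXiv:2505.12198.
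- Jørgensen, B., Seshadri, V., Whitmore, G. (1991). On the mixture of the inverse Gaussian distribution with its complementary reciprocal. *Scand. J. Statist.* 18.
- Kraft, H. (2005). Optimal portfolios and Heston's stochastic volatility model. *Quant. Finance* 5.
- Letac, G., Wesołowski, J. (2017). Multivariate reciprocal inverse Gaussian distributions from the Sabot–Tarrès–Zeng integral. arXiv:1709.04843.
- Little, J., Pohl, W. (1971). On tight immersions of maximal codimension. *Invent. Math.* 13.
- Merton, R. (1969). Lifetime portfolio selection under uncertainty: the continuous-time case. *Rev. Econom. Statist.* 51.
- Sabot, C., Tarrès, P., Zeng, X. (2017). The vertex reinforced jump process and a random Schrödinger operator on finite graphs. *Ann. Probab.* 45.
- Smetanina, E. (2017). Real-time GARCH. *J. Financial Econometrics* 15.
- Wilkie, A. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.

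## Appendix A. Proofs

We use two standard facts. A measure, signed or not, is determined by its Laplace transform on an open set of absolute convergence. If c.g.f.s converge to a finite function near the origin, then the laws converge weakly to a law with that c.g.f.

### A.1 Proof of Lemma 1

(i) Put $\theta=(\Sigma+qC)^{-1/2}z$. It is odd in $z$, so the density has mass one. From $\theta^\top\Sigma\theta+q\,\theta^\top C\theta=q$ we get $\theta^\top C\theta<1$. Every such $\theta$ occurs, with $q=\theta^\top\Sigma\theta/(1-\theta^\top C\theta)$. The density is therefore nonnegative if and only if $|d\cdot\theta|\le1$ whenever $\theta^\top C\theta<1$. This is equivalent to $dd^\top\preceq C$, and the density is then strictly positive.

(ii) For standard normal $z$,
$$\mathbb E[e^{v\cdot z}\mid q]=\Lambda(q|v|^2),\qquad\Lambda(y)=\sum_{k\ge0}\frac{y^k}{4^kk!\,(n/2)_k},\qquad\mathbb E[q^ke^{wq}]=\frac{2^k(n/2)_k}{s^{n/2+k}},$$
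where $(\cdot)_k$ is the rising factorial. Take $v=(\Sigma+qC)^{1/2}u$. Then $|v|^2=a+bq$ with $a=u^\top\Sigma u$ and $b=u^\top Cu$. Summing nonnegative terms, the transform for $d=0$ is
$$s^{-n/2}\sum_{j\ge0}\frac1{j!}\Big(\frac a{2s}\Big)^j\sum_{i\ge0}\binom{2i+j+n/2-1}{i}\Big(\frac b{s^2}\Big)^i .$$
For real $\rho$ and $|y|<1/4$ (Graham et al., 1994, §5.4),
$$\sum_{i\ge0}\binom{2i+\rho}{i}y^i=\frac1{\sqrt{1-4y}}\Big(\frac2{1+\sqrt{1-4y}}\Big)^{\rho}.$$
At $y=b/s^2$ the last bracket is $s/\sigma$. This gives (3) for $d=0$.

Next, $\mathbb E[ze^{v\cdot z}\mid q]=2q\Lambda'(q|v|^2)v$. The term containing $d$ is therefore $2(d\cdot u)\,\partial_a$ applied to the transform for $d=0$. This gives the factor $1+d\cdot u/\sigma$.

(iii) Let $G(\eta,q)$ be the bordered matrix in (6), and let $\mathcal K=\{G\succeq0\}$. This is a closed convex set with interior points. By the Schur complement, its boundary is the smooth hypersurface $\{q\ge0,\ q=\eta^\top(\Sigma+qC)^{-1}\eta\}$, which $z$ parametrizes diffeomorphically. So $\mathcal Q$ is equivalent to surface measure on $\partial\mathcal K$.

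On a line $\eta+cq=y$, the matrix $G$ is the pencil in (4). Note that $\Gamma\succeq0$ if and only if $cc^\top\preceq C$.

Suppose $\Gamma\succeq0$. At a boundary point, $G$ annihilates $(-\theta,1)$. The quadratic form of $\Gamma$ at this vector is
$$\theta^\top C\theta+2c\cdot\theta+1\ge(1+c\cdot\theta)^2>0.$$
Hence $G-t\Gamma\not\succeq0$ for $t>0$, which proves (4).

Otherwise $\Gamma$ is indefinite, so each such line meets $\mathcal K$ in a bounded set. Over an open set of $y$, the boundary then consists of two distinct locally Lipschitz sheets. The law on each projects to a measure equivalent to Lebesgue measure. Thus $q$ is not a.s. a function of $y$. □

### A.2 Limits of graphs

**Lemma A.** *Let $h_j:\mathbb R^n\to\mathbb R$ be Borel. Suppose that $\{h_j\le v\}$ and $\{h_j>v\}$ meet every affine subspace in at most $N$ components, for all $j$ and $v$. If $(Z_j,h_j(Z_j))$ converges in law to $(Z,X)$ and $Z$ has a bounded density, then $X$ is a.s. a Borel function of $Z$.*

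*Proof.* Fix $v$ with $\mathbb P(X=v)=0$, and colour points according to whether $h_j\le v$. Divide a large cube $Q$ into $k^n$ closed cells. Call a face of any dimension mixed if it contains both colours. Every mixed cell has a mixed face of least dimension $i\ge1$.

For $i=1$, a grid line has at most $4N$ mixed edges. For $i\ge2$, the boundary of that face has one colour. The face therefore contains in its relative interior a whole component of the other colour within its $i$-plane. Each grid $i$-plane has at most $2N$ such faces. There are $O(k^{n-i})$ grid $i$-planes, so there are $O(k^{n-1})$ mixed cells, uniformly in $j$.

Along a subsequence, the type of each cell is constant. Let $Q_-$ and $Q_+$ be the unions of the interiors of the cells on which $h_j\le v$ and $h_j>v$, respectively. The portmanteau theorem gives
$$\mathbb P(Z\in Q_-,X>v)=\mathbb P(Z\in Q_+,X<v)=0 .$$
Thus $\{X\le v\}$ differs from $\{Z\in Q_-\}$ by an event of probability at most $\mathbb P(Z\notin Q)+O(1/k)$. Let $k\to\infty$ and then enlarge $Q$. For a dense set of $v$, the event $\{X\le v\}$ belongs to the completed $\sigma$-field of $Z$. □

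### A.3 Proof of Theorem 2

The converse follows from Lemma 1. Formula (3) gives (A1). Formula (4), extended by zero where the set is empty, is semialgebraic and gives (A3).

For the direct statement, fix a state $x_0$ and one coordinate $F$ of $f$. For $S\succeq0$, let $\mathbb P_S$ be the law of $(Y,F)$ in state $x_0+\iota S$, and write $F=F_S(Y)$. Its c.g.f. is
$$A(u,w)+B_S(u,w),$$
where $w$ is now scalar and $B_S$ is linear in $S$ and independent of $x_0$. Both $A$ and $B_S$ are analytic near the origin. For $S\succeq0$ the function $B_S$ is convex, being the limit of $(A+tB_S)/t$.

Subtracting from $(Y,F)$ a vector linear in $S$, we may assume $\nabla B_S(0)=0$. Put $b_S(u)=B_S(u,0)$. By (A2), $\nabla^2b_S(0)=S$. We shrink neighbourhoods of the origin when needed. In particular, we may assume:

- $S\mapsto\nabla^2b_S(p)$ is an isomorphism of $\mathbb S_n$ for each $p$ considered;
- $\nabla^2_uB_S\succeq\frac12I$ for all $S$ in a convex open neighbourhood $\mathcal N$ of $I$.

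**Step 1: the returns.** We show that
$$b_S(p)=\frac{p^\top Sp}{2\sigma(p)}\tag{11}$$
for an analytic function $\sigma$ with $\sigma(0)=1$.

Let $S=vv^\top$ and $e\perp v$. Under $\mathbb P_{tS}$, the mean and variance of $e\cdot Y$ do not depend on $t$. For small real $\zeta$, its characteristic function
$$\exp\{A(i\zeta e,0)+t\,b_S(i\zeta e)\}$$
therefore stays within $1/2$ of $1$ for all $t\ge0$. This forces $b_S(i\zeta e)=0$. Hence $b_S$ vanishes on $v^\perp$.

Write $b_S(p)=\langle S,\mathbf B(p)\rangle$ with $\mathbf B(p)$ symmetric. Convexity gives $b_S\ge0$ for $S\succeq0$, so $\mathbf B(p)\succeq0$. Since $v^\top\mathbf B(p)v=0$ for $v\perp p$, the matrix $\mathbf B(p)$ is a multiple of $pp^\top$. The entry $\mathbf B_{11}$ is analytic, nonnegative and zero on $\{p_1=0\}$, so it is divisible by $p_1^2$. The multiple is thus analytic, and it equals $1/2$ at the origin. This proves (11). Assumption (A3) was not used.

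**Step 2: the function $B_S$.** For $S\in\mathcal N$, tilt $\mathbb P_{tS}$ by $e^{u\cdot Y+wF}$. As $t\to\infty$, the centred vector $(Y,F)/\sqrt t$ tends to a Gaussian vector with covariance $\nabla^2B_S(u,w)$. By Lemma A its last coordinate is a function of the others. So this matrix has rank $n$.

The kernel of an average of positive semidefinite matrices is the intersection of their kernels. The kernel is therefore the same for all $S\in\mathcal N$. It is spanned by $(-\beta,1)$ for an analytic function $\beta(u,w)\in\mathbb R^n$. By linearity,
$$\nabla^2B_S\begin{pmatrix}-\beta\\1\end{pmatrix}=0\qquad\text{for all }S\in\mathbb S_n.\tag{12}$$

Put $\dot b_S=\partial_wB_S(\cdot,0)$. At $w=0$, (12) gives $\nabla\dot b_S=\nabla^2b_S\,\beta$. Differentiating shows that $\nabla^2b_S\,D\beta$ is symmetric, where $D\beta$ is the Jacobian in $p$. Since $\nabla^2b_S(p)$ ranges over all of $\mathbb S_n$, we get $D\beta=\kappa(p)I$. For $i\ne j$ we have $\partial_j\kappa=\partial_i\partial_j\beta_i=0$. As $n\ge2$, the function $\kappa$ is constant, and
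$$\beta(p,0)=\beta_0+\kappa p.$$
Replace $F$ by $F-\beta_0\cdot Y$, so that $\beta_0=0$. Integration gives $\dot b_S=\kappa(p\cdot\nabla b_S-b_S)$.

By (12), $\nabla B_S$ is constant on the integral curves of $(-\beta,1)$. In the local coordinates $(\nabla_uB_I,w)$ this says that $\partial_wB_I=\Psi(\nabla_uB_I)$ for some function $\Psi$. Differentiating in $u$ gives $\beta=\nabla\Psi(\nabla_uB_I)$, so $\beta$ is also constant on the curves. They are therefore the lines $w\mapsto((1-\kappa w)p,w)$, and
$$B_S((1-\kappa w)p,w)=b_S(p)+w\big(\dot b_S-\kappa p\cdot\nabla b_S\big)(p)=(1-\kappa w)\,b_S(p).\tag{13}$$

**Step 3: exact gamma laws.** Fix $p$, and put $g=\nabla^2b_I(p)$ and $s=1-\kappa w$. Tilt $\mathbb P_{tI}$ by $e^{p\cdot Y}$, and let
$$Z_t=\frac{Y-t\nabla b_I(p)}{\sqrt t},\qquad X_t=F-\kappa p\cdot Y+\kappa t\,b_I(p).$$
By (13), their joint c.g.f. at $(\zeta,w)$ tends to
$$A(sp,w)-A(p,0)+\frac{\zeta^\top g\zeta}{2s}.$$
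By Lemma A the limit vector is $(Z,h(Z))$ for some function $h$, with $Z\sim N(0,g)$. Weighting the law of $Z$ by $e^{wh}$ gives a multiple of $N(0,g/s)$. Comparing densities, for almost every $z$,
$$w\,h(z)=A(sp,w)-A(p,0)+\tfrac n2\log s+\tfrac12\kappa w\,z^\top g^{-1}z.$$
Hence
$$A(sp,w)=A(p,0)-\tfrac n2\log s-w\,\psi_0(p)$$
for a function $\psi_0$, which is analytic because $A$ is.

If $\kappa=0$, setting $p=0$ shows that $F$ is a.s. constant. Assume in Steps 3–7 that $\kappa\ne0$. Replace $F$ by $F/\kappa$, so that $\kappa=1$. Define
$$\psi_S=\psi_0+b_S,\qquad\alpha(p)=e^{A(p,0)-\psi_0(p)},\qquad R_p=F-p\cdot Y+\psi_S(p).$$
We have shown that, for $s$ near $1$,
$$\mathbb E_S\big[e^Fe^{-sR_p}\big]=\alpha(p)\,s^{-n/2}.\tag{14}$$
By uniqueness of Laplace transforms, the image of $e^F\mathbb P_S$ under $R_p$ is a multiple of $t^{n/2-1}dt$ on $(0,\infty)$. Thus (14) holds for every $s>0$.

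**Step 4: a differential identity.** Take $S\succ0$ such that $\psi=\psi_S$ has positive definite Hessian on our ball. This holds for a nonempty open set of $S$, namely large multiples of matrices in $\mathcal N$. Let $\varphi$ be the local Legendre transform of $\psi$. Put $y_p=\nabla\psi(p)$, $\delta=Y-y_p$ and $\ell=\log\alpha$.

Consider the probability proportional to $e^{F-sR_p}\mathbb P_S$. Under it, $R_p$ is gamma distributed with shape $n/2$ and rate $s$. By (14), the c.g.f. of $\delta$ is
$$\zeta\mapsto\ell(p+\zeta/s)-\ell(p)+s\big[\psi(p+\zeta/s)-\psi(p)\big]-\zeta\cdot y_p.\tag{15}$$
As $s\to\infty$, both $\delta$ and $R_p$ tend to zero in probability. So $(y_p,\varphi(y_p))$ lies in the support of $\mathbb P_S$. Let $O$ be the dense open set on which $F_S$ is continuous. Above $O$ the support lies on the graph of $F_S$. Hence $F_S=\varphi$ on $O$, wherever $\varphi$ is defined.

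Fix $p$ with $y_p\in O$. For small $|\delta|$,
$$R_p=\varphi(y_p+\delta)-\varphi(y_p)-p\cdot\delta .$$
By (15) and Chernoff's bound, the remaining values of $\delta$ have probability exponentially small in $s$. By Cauchy–Schwarz they are negligible in the moments below.

Subscripts now denote derivatives at $p$, or at $y_p$ for $\varphi$, and repeated indices are summed. Choose linear coordinates in which $g_{ij}=\psi_{ij}(p)$ is the identity. Differentiating $\nabla\varphi\circ\nabla\psi=\mathrm{id}$ gives
$$\varphi_{ij}=g_{ij},\qquad\varphi_{ijk}=-\psi_{ijk},\qquad\varphi_{iijj}=-\psi_{iijj}+\psi_{iik}\psi_{jjk}+2\psi_{ijk}\psi_{ijk}.$$
From (15), up to $O(s^{-3})$, the components of $\delta$ satisfy
$$\begin{aligned}
\mathbb E[\delta^i\delta^j]&=g_{ij}/s+(\ell_{ij}+\ell_i\ell_j)/s^2,\\
\mathbb E[\delta^i\delta^j\delta^k]&=(\psi_{ijk}+\ell_ig_{jk}+\ell_jg_{ik}+\ell_kg_{ij})/s^2,\\
\mathbb E[\delta^i\delta^j\delta^k\delta^l]&=(g_{ij}g_{kl}+g_{ik}g_{jl}+g_{il}g_{jk})/s^2.
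\end{aligned}$$
Also $\mathbb E|\delta|^5=O(s^{-5/2})$. Insert these into the fourth-order Taylor expansion of $R_p$. Since $\mathbb E[R_p]=n/(2s)$ exactly, the coefficient of $s^{-2}$ vanishes. In arbitrary linear coordinates, with $(g^{ij})=g^{-1}$ and $\tau_k=g^{ij}\psi_{ijk}$, this reads
$$g^{ij}\alpha_{ij}-g^{kl}\tau_k\alpha_l+\alpha\Big(\tfrac14g^{kl}\tau_k\tau_l+\tfrac16g^{ii'}g^{jj'}g^{kk'}\psi_{ijk}\psi_{i'j'k'}-\tfrac14g^{ij}g^{kl}\psi_{ijkl}\Big)=0.\tag{16}$$

By continuity, (16) holds at every $p$ in the ball. For fixed $p$, its left side is a rational function of $S$ that vanishes on an open set. So (16) holds for *every* $S\in\mathbb S_n$ for which $g=\nabla^2\psi_S(p)$ is invertible.

**Step 5: the poles.** We claim that, for all $S\in\mathbb S_n$ and $e\in\mathbb R^n$,
$$\nabla^2\psi_S(p)\,e=0\quad\Longrightarrow\quad\partial_e^3\psi_S(p)=0.\tag{17}$$
The map $S\mapsto g$ is an affine bijection. By continuity we may assume that $g$ has rank $n-1$. Choose coordinates with $e=e_1$ and $g=\operatorname{diag}(0,g')$. Perturb $S$ so that $g=\operatorname{diag}(\epsilon,g')$, multiply (16) by $\epsilon^3$ and let $\epsilon\to0$. The result is $\frac5{12}\alpha\,\psi_{111}^2=0$, which proves (17).

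Let $S_*(p)$ be the unique matrix with $\nabla^2\psi_{S_*(p)}(p)=0$. By (17), all third derivatives of $\psi_{S_*(p)}$ vanish at $p$. Differentiating the defining equation therefore gives $\nabla^2b_{\partial_iS_*}(p)=0$. So $S_*$ is a constant, say $-\Sigma_0$, and $\psi_{-\Sigma_0}$ is affine. Translate $Y$ and $F$ by constants to remove this affine function. Then
$$\psi_S=b_\Sigma,\qquad\Sigma=\Sigma_0+S,\qquad\alpha(0)=1.$$

Now use the local coordinate $\xi=p/\sigma(p)$, and put $\chi(\xi)=1/\sigma(p)$. For any $\Sigma\in\mathbb S_n$ and $y\in\mathbb R^n$,
$$b_\Sigma(p)-y\cdot p+1=\frac{\varrho(\xi)}{\chi(\xi)},\qquad\varrho(\xi)=\tfrac12\xi^\top\Sigma\xi-y\cdot\xi+\chi(\xi).$$
Fix linearly independent vectors $\xi$ and $e$. We can choose $\Sigma$ and $y$ with
$$\Sigma e=-\nabla^2\chi(\xi)e,\qquad\tfrac12\xi^\top\Sigma\xi=\chi(\xi)-\xi\cdot\nabla\chi(\xi),\qquad y=\Sigma\xi+\nabla\chi(\xi).$$
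At $\xi$ we then have $\varrho=0$, $\nabla\varrho=0$ and $\nabla^2\varrho\,e=0$.

These three properties survive division by $\chi$ and a change of coordinates, with $e$ transformed as a tangent vector. They also imply that the third derivative of $\varrho/\chi$ along *any* curve through $\xi$ with velocity $e$ is $\partial_e^3\varrho/\chi$. Taking a straight line in the coordinate $p$ and applying (17), we obtain
$$0=\partial^3_e\varrho(\xi)=\partial_e^3\chi(\xi).$$
Since $n\ge2$, independent pairs $(\xi,e)$ are dense. So $\chi$ is a quadratic polynomial,
$$\chi(\xi)=1+2c\cdot\xi+\xi^\top C\xi,$$
for some $c\in\mathbb R^n$ and $C\in\mathbb S_n$. Equivalently,
$$\sigma^2-(1-2c\cdot p)\sigma+p^\top Cp=0.\tag{18}$$
Thus $\sigma(p)$ is the quantity $\sigma$ of Lemma 1 at $(u,w)=(p,c\cdot p)$.

**Step 6: the factor $\alpha$.** For $d\in\mathbb R^n$ define
$$\alpha^{(d)}(p)=\Big(1+\frac{d\cdot p}{\sigma(p)}\Big)\frac{\sigma(p)^{1-n/2}}{\sqrt{(1-2c\cdot p)^2-4p^\top Cp}}.$$
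Near the origin, formula (3) is the same as (14) for $(Y,F)=(\eta+cq,\,q/2)$, with $\psi=b_\Sigma$ and $\alpha=\alpha^{(d)}$.

Fix $\Sigma\succ0$, and consider first parameters with $C\succ cc^\top$ and $C\succ dd^\top$. Lemma 1 provides this pair, and (4) is a finite convex, hence continuous, function of $y$. The calculation of Step 4 shows that $\alpha^{(d)}$ satisfies (16) near $p=0$. The Taylor coefficients at $p=0$ of the left side of (16) are polynomials in $(C,c,d)$. They vanish on an open set, so $\alpha^{(d)}$ satisfies (16) for all $(C,c,d)$.

Choose $n(n+1)/2$ matrices $\Sigma\succ0$ whose inverses span $\mathbb S_n$. Near $p=0$, the corresponding equations (16) express $\nabla^2\alpha$ linearly in $(\alpha,\nabla\alpha)$. By uniqueness for ordinary differential equations along rays, a solution is determined by $\alpha(0)$ and $\nabla\alpha(0)$. Choose $d$ with $\nabla\alpha^{(d)}(0)=\nabla\alpha(0)$. Then $\alpha=\alpha^{(d)}$.

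**Step 7: the parameter restrictions.** Define $q=2F$ and $\eta=Y-cq$. We have shown that their m.g.f. under $\mathbb P_S$ is (3) near the origin. Setting $u=0$ gives $q\sim\chi^2_n$. Differentiating twice in $u$ gives, with $s=1-2w$,
$$\mathbb E[\eta\eta^\top e^{wq}]=s^{-n/2-1}\Sigma+(n+2)s^{-n/2-2}C=\mathbb E\big[\tfrac qn(\Sigma+qC)e^{wq}\big].$$
So $\mathbb E[\eta\eta^\top\mid q]=\frac qn(\Sigma+qC)$. This matrix is positive semidefinite for almost all $q>0$. Taking $S=0$, we conclude that $\Sigma_0\succeq0$ and $C\succeq0$.

For $S\succ0$ we have $\Sigma\succ0$, and uniqueness of Laplace transforms gives $(\eta,q)\sim\mathcal Q(\Sigma,C,d)$. This is a probability law, and $q$ is a function of $Y$. Lemma 1 yields $dd^\top\preceq C$ and $cc^\top\preceq C$.

**Step 8: all states and coordinates.** Undo the normalizations. The constants $\beta_0$ and $\kappa$ depend only on $B_S$, and hence not on $x_0$. The constants $c$ and $C$ depend only on $\sigma$, and hence on neither $x_0$ nor the coordinate $F$. Since $\mathcal X$ is open, every state is of the form $x_0+\iota S$ with $S\succ0$.

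The model is not linear, so some coordinate has $\kappa\ne0$. For each such coordinate and each state $x$,
$$Y=\mu(x)+\eta+cq,\qquad(\eta,q)\sim\mathcal Q(\Sigma(x),C,d(x)),\qquad F=\omega(x)+\beta_0\cdot Y+\tfrac\kappa2q.$$
Coordinates with $\kappa=0$ satisfy the last formula as well. In the variable $\xi=u/\sigma(u)$,
$$K_x(u,0)-\log\alpha^{(0)}(u)=\log(1+d(x)\cdot\xi)+\frac{\mu(x)\cdot\xi+\frac12\xi^\top\Sigma(x)\xi}{\chi(\xi)}.\tag{19}$$

The functions $\log(1+d\cdot\xi)$, $d\neq0$, are linearly independent modulo rational functions. To see this, restrict a finite combination to a generic line through the origin and compare the residues of its derivative.

It follows from (19) that the law of $Y$ determines $d(x)$, $\mu(x)$ and $\Sigma(x)$. By (4), the variable $q$ is then the same for all coordinates. Moreover, (19) is affine in $x$. Applying the independence to two states and their midpoint shows that $d(x)$ is constant. Therefore $\mu$ and $\Sigma$ are affine. Finally, $\mathbb E_x[F]$ is affine by (A1), so $\omega$ is affine. □

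### A.4 Proof of Corollary 3

Assumption (A2) holds, so Step 1 applies. The centred returns have c.g.f. $A_0(u)+u^\top Hu/(2\sigma(u))$. Letting $H$ tend to a singular matrix produces a law with the same formula and with that covariance.

For $H=0$ this law is a point mass, so $A_0=0$. For $H=vv^\top$ it lives on $\mathbb Rv$, so $\nabla\sigma(u)$ is parallel to $v$ whenever $v\cdot u\neq0$. As $v$ is arbitrary and $n\ge2$, we get $\sigma\equiv1$. The returns are conditionally Gaussian.

Let $F$ be a coordinate of $f$, and write $\partial_wK_H(u,0)=a(u)+\dot b_H(u)$ with $\dot b_H$ linear in $H$. This is the mean of $F$ under the Gaussian law tilted by $u$. Its derivatives at zero are therefore the Hermite coefficients of $F$. In state $\epsilon H$, Parseval's identity gives
$$\operatorname{Var}(F)=\sum_{k\ge1}\frac{\epsilon^{-k}}{k!}\big\|\nabla^ka(0)+\epsilon\nabla^k\dot b_H(0)\big\|^2_{H^{-1}},$$
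where the tensor norm contracts each index with $H^{-1}$.

By (A1) the left side stays bounded as $\epsilon\to0$. Hence $\nabla^ka(0)=\nabla^k\dot b_H(0)=0$ for $k\ge3$. In every state, $F$ is thus a.s. a polynomial of degree at most two in $Y$. This version of $f$ satisfies (A3).

Steps 2–8 now apply with $\sigma\equiv1$. Whether or not the model is linear, they show that $H_{t+1}$ is affine in $(H_t,\varepsilon_{t+1},\varepsilon_{t+1}^\top H_t^{-1}\varepsilon_{t+1})$. This is (7), with $\Omega$ symmetric and $\mathcal L$ linear.

By continuity, $\Omega+\mathcal L(G)\succeq0$ for all bordered matrices $G$ in (7). These form a cone whose closure contains every positive semidefinite matrix of rank one. Scaling $G$ to zero gives $\Omega\succeq0$, and scaling it to infinity shows that $\mathcal L$ is positive. □

### A.5 Proof of Theorem 4

We argue by backward induction. The base case $t=T$ is the terminal utility.

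Suppose the claims hold at $t+1$. Since $E_{t+1}\preceq0$ and $\mathcal L$ is positive, $\mathcal L^*(E_{t+1})\preceq0$. In particular $w_t\le0$ and $s_t\ge1$.

Apply (3) with $C=0$, $d=0$, $u=\gamma\pi_t+2g_t$ and $w=w_t$. Completing the square in $\pi_t$ gives
$$\begin{aligned}\log\mathbb E_t\big[e^{D_{t+1}+\gamma W_{t+1}+\langle E_{t+1},H_{t+1}\rangle}\big]={}&D_t+\gamma W_t+\langle E_t,H_t\rangle\\&-\frac{\gamma(s_t-\gamma)}{2s_t}(\pi_t-\pi_t^*)^\top H_t(\pi_t-\pi_t^*).\end{aligned}$$
The second line is nonnegative and vanishes only at $\pi_t^*$. Since $\gamma<0$, the tower property shows that no adapted strategy has expected utility above $\Phi_t$, and that $\pi^*$ attains it.

Finally, replacing $w_t$ by $w_t-\frac12=-s_t/2$ keeps the block matrix negative semidefinite. Its Schur complement gives $P_t+2g_tg_t^\top/s_t\preceq0$. By (9), $E_t\preceq0$. □

## Appendix B. Complementary material

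**Proof of Proposition 5.** With $u=\gamma\pi$, the investor minimizes the strictly convex function
$$\log\mathbb E_x[e^{u\cdot\varepsilon}]+u^\top H(x)\lambda-\frac{u^\top H(x)u}{2\gamma}.$$
Fix $x$. For small $\lambda$, the implicit function theorem gives a minimizer $u$ near zero. Suppose it is also optimal in all states $x+\iota S$. Subtracting the first-order conditions and using (11),
$$S\Big(\lambda+\frac u{\sigma(u)}-\frac u\gamma\Big)=\frac{u^\top Su}{2\sigma(u)^2}\nabla\sigma(u)\qquad\text{for all }S\succeq0 .$$
If $u\ne0$, take $S=vv^\top$ for two independent vectors $v$ with $v\cdot u\ne0$. This gives $\nabla\sigma(u)=0$.

In either case $\lambda=u/\gamma-u/\sigma(u)$ with $u\in\{0\}\cup\{\nabla\sigma=0\}$. As $C\ne0$, (18) shows that the analytic function $\sigma$ is not constant. That set of $u$ is therefore null, and so is its smooth image. □

**Proof of Proposition 6.** Here $\mathcal L^*(E)=J^\top EJ$. With $\mathcal E=\Delta E_{t+1}$ we have
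$$\Delta P_t=(I+\Delta M)^\top\mathcal E(I+\Delta M),\qquad g_t=(I+\Delta M)^\top\mathcal Ea,\qquad s_t=1-2\Delta\,a^\top\mathcal Ea .$$
So (9), multiplied by $\Delta$, is the Euler scheme for (10) up to $O(\Delta^2)$ per step, uniformly on bounded sets. It converges at rate $O(\Delta)$ on compact subintervals of the maximal interval of existence. By Theorem 4, the solution is negative semidefinite there.

The quadratic part of (10) is $\frac2{1-\gamma}\mathcal Eaa^\top\mathcal E\succeq0$. Hence $y=-\operatorname{tr}\mathcal E\ge\|\mathcal E\|$ satisfies $\dot y\le k(1+y)$ for a constant $k$, and the solution is global. Substitution in (8) finishes the proof. □

**Proof of Proposition 8.** The matrix $\Sigma_n$ is an analytic function of $(z_1,\dots,z_n)$, and these shocks have a joint density. At the origin, the derivative with respect to $z_j$ has range
$$\{v(M^{n-j}a)^\top+(M^{n-j}a)v^\top:v\in\mathbb R^n\},$$
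because $M$ and $\Sigma_{j-1}$ are invertible. These ranges span $\mathbb S_n$. By analyticity the map is a submersion almost everywhere, so the law of $\Sigma_n$ is absolutely continuous. □
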